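\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,bbm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Surface Convection in Place of Surface Diffusion]{Generic H\"older Surface Convection Replaces Surface Diffusion in the Null Controllability of Backward Stochastic Parabolic Equations with Dynamic Boundary Conditions}
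\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear backward stochastic parabolic equations with dynamic boundary conditions on a bounded $C^2$ domain of $\R^N$, $N\ge2$, when the surface diffusivity $\delta\in[0,1]$ is allowed to vanish. Let $1/2<\alpha<1$. For almost every (in the sense of prevalence) deterministic, time-independent surface convection field of class $C^\alpha$, we prove null controllability in any time from any interior open set, with a cost bounded independently of $\delta$. The field may be arbitrarily small. The same field works for all uniformly elliptic diffusion matrices that are Lipschitz in space and $C^1$ in time, and for all bounded adapted potentials, bulk convection terms and noise coefficients. In the disc, the corresponding statement for Lipschitz fields is false. The proof shows that a rough field scatters the solutions concentrated near the boundary into the bulk, where a Carleman estimate detects them.
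\end{abstract}
\maketitle

\section{Introduction and main results}

The null controllability of parabolic equations with static boundary conditions goes back to \cite{FI,LR}, and its stochastic counterpart to \cite{BRT,TZ}; see also \cite{Liu,LZ}. Dynamic boundary conditions were treated by Maniar, Meyries and Schnaubelt \cite{MMS}. Convection terms were added in \cite{KM} and noise in \cite{BBEM1}. The work closest to ours is that of Baroun, Boulite, Elgrou and Maniar \cite{BBEM}, who control backward stochastic equations with convection both in the bulk and on the boundary.

In dimension $N\ge2$, these results on dynamic boundary conditions need a nondegenerate \emph{surface diffusion}. It is used to absorb a boundary term of the Carleman estimate, and convection is handled as a perturbation. The case without surface diffusion was left open in \cite{MMS} and appears as Open problem 4.1 in the survey \cite{CM}. The difficulty is not only technical. Without surface diffusion, a solution of tangential frequency $\lambda$ lives in a boundary layer of width $1/\lambda$ and decays only like $e^{-\lambda t}$. This is the scaling of the half-heat equation, which is known not to be null controllable \cite{HK,Koenig}.

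In this paper, we show that \emph{surface convection can take the place of surface diffusion}. On every $C^2$ domain, almost every stationary H\"older field of exponent $\alpha\in(1/2,1)$ on the boundary makes the system of \cite{BBEM} null controllable, uniformly down to zero surface diffusion. To our knowledge this is new even for the deterministic heat equation.

Let $T>0$, let $G\subset\R^N$, $N\geq 2$, be a bounded connected open set with $C^2$ boundary $\Gamma$ and outer normal $\nu$, and let $G_0\Subset G$ be open and nonempty. Put $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}$. A subscript $\cF$ indicates a space of adapted processes. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and the norm of $\mathbb L^2=L^2(G)\times L^2(\Gamma)$.

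For $\delta\in[0,1]$, consider the controlled system
\begin{equation}\label{back}
{\small\begin{cases}
dy+\dv(A\nabla y)\,dt=(a_1y+a_2Y+B\cdot\nabla y+\mathbbm 1_{G_0}u)\,dt+Y\,dW&\text{in }Q,\\
dy_\Gamma+\delta\dv_\Gamma(A_\Gamma\nabla_\Gamma y_\Gamma)\,dt-\partial_\nu^Ay\,dt\\
\qquad\qquad=(b_1y_\Gamma+b_2\widetilde Y+B_\Gamma\cdot\nabla_\Gamma y_\Gamma)\,dt+\widetilde Y\,dW&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)|_{t=T}=\mathbf y_T&\text{in }G\times\Gamma,
\end{cases}}
\end{equation}
where $\partial^A_\nu y=A\nabla y\cdot\nu$. We make the following assumptions.
\begin{enumerate}
\item[(H1)] $A$ and $A_\Gamma$ are symmetric matrices with entries in $L^\infty_\cF(\Omega;C^1([0,T];W^{1,\infty}))$, on $G$ and on $\Gamma$ respectively. Both are bounded below by a constant $\beta>0$, and $A_\Gamma$ preserves the tangent spaces.
\item[(H2)] The coefficients $a_1,a_2,B$ on $Q$ and $b_1,b_2$ on $\Sigma$ are bounded and adapted.
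\end{enumerate}
We denote by $\Lambda$ an upper bound for $1/\beta$ and for the norms of these coefficients.

The field $B_\Gamma$ is deterministic and independent of time. It belongs to the Banach space $\cX^\alpha$ of tangent vector fields of class $C^\alpha$ on $\Gamma$. To give a meaning to ``almost every field'', fix $0\le\Upsilon\in C_c^\infty(\R^N)$ with $\sum_{p\in\mathbb Z^N}\Upsilon(\cdot-p)=1$. Let $\pi_x$ be the orthogonal projection onto $T_x\Gamma$. Let $\gamma_{j,p}$ be independent vectors, uniformly distributed in $[-1,1]^N$, on an auxiliary probability space $(\Omega',\mathbb P')$ unrelated to $W$. Set
\begin{equation}\label{probe}
X=\sum_{j\ge1}j^{-2}2^{-j\alpha}X_j,\qquad X_j(x)=\sum_{p\in\mathbb Z^N}\Upsilon(2^jx-p)\,\pi_x\gamma_{j,p},\quad x\in\Gamma.
\end{equation}
Since $\|X_j\|_{C^\alpha}\le C2^{j\alpha}$, the series converges in $\cX^\alpha$, uniformly on $\Omega'$, and the law of $X$ has compact support.

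Our main result is the following.

\begin{thm}\label{thm1}
Let $1/2<\alpha<1$. There are a number $m=m(N,\alpha)>0$ and a Borel set $\cG\subset\cX^\alpha$, depending only on $G$ and $\alpha$, with the following properties.
\begin{enumerate}
\item[(a)] For every $V\in\cX^\alpha$ and every $\varepsilon>0$, we have $V+\varepsilon X\in\cG$, $\mathbb P'$-a.s.
\item[(b)] Let $B_\Gamma\in\cG$ and assume {\rm(H1)--(H2)}. For every $T>0$, every nonempty open $G_0\Subset G$, every $\delta\in[0,1]$ and every $\mathbf y_T\in L^2_{\cF_T}(\Omega;\mathbb L^2)$, there is $u\in L^2_\cF(0,T;L^2(G_0))$ such that the solution of \eqref{back} satisfies $(y(0),y_\Gamma(0))=(0,0)$, $\mathbb P$-a.s., and
\[
\E\int_0^T\!\!\int_{G_0}u^2\,dx\,dt\le e^{C(1+T^{-m})}\,\E|\mathbf y_T|^2 .
\]
The constant $C$ depends only on $G,G_0,\alpha,B_\Gamma$ and $\Lambda$, and not on $\delta$.
\end{enumerate}
\end{thm}

\begin{rmk}
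By (a), $\cG$ is prevalent in the sense of \cite{HSY}. In particular it is dense, and it contains fields of arbitrarily small norm. The field is drawn once, before the control region and the other coefficients are chosen.
\end{rmk}

\begin{rmk}
For a fixed $\delta>0$, \cite[Theorem 1.1]{BBEM} allows any bounded adapted $B_\Gamma$ and gives a small-time cost $e^{C/T}$, with $C$ depending on $\delta$. Our exponent $m$ is large, and we do not claim that it is optimal. Theorem \ref{thm1} says nothing about the field $B_\Gamma=0$.
\end{rmk}

The restriction $\alpha>1/2$ makes \eqref{back} well-posed in the energy space when $\delta=0$. The restriction $\alpha<1$ is essential: at $\alpha=1$, the conclusion fails for a nonempty open set of fields.

\begin{prop}\label{sharp}
Let $G$ be the unit disc of $\R^2$, let $\delta=0$, and let $B_\Gamma$ be any nowhere vanishing Lipschitz tangent field. There are deterministic, time-independent coefficients satisfying {\rm(H1)--(H2)}, with $a_2=b_2=0$, such that \eqref{back} is not null controllable whenever $G_0\subset\{|x|<\rho\}$, $\rho<1$, and $T<\log(1/\rho)$.
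\end{prop}

Because the cost in Theorem \ref{thm1} is uniform over bounded potentials, we also reach deterministic semilinear equations without surface diffusion. For $\delta>0$ and $B_\Gamma=0$, see \cite{MMS}.

\begin{cor}\label{semi}
Let $B_\Gamma\in\cG$, and let $f,g\in C^1(\R)$ have bounded derivatives and vanish at $0$. For every $T>0$, every nonempty open $G_0\Subset G$ and every initial state in $\mathbb L^2$, there is $u\in L^2((0,T)\times G_0)$ such that the solution of
\[
\partial_ty-\Delta y+f(y)=\mathbbm 1_{G_0}u\ \text{ in }Q,\qquad
\partial_ty+\partial_\nu y+B_\Gamma\cdot\nabla_\Gamma y+g(y)=0\ \text{ on }\Sigma
\]
vanishes at time $T$, in $G$ and on $\Gamma$.
\end{cor}

The adjoint of \eqref{back} is the forward equation
\begin{equation}\label{forw}
{\small\begin{cases}
dz-\dv(A\nabla z)\,dt=(-a_1z+\dv(zB))\,dt-a_2z\,dW&\text{in }Q,\\
dz_\Gamma-\delta\dv_\Gamma(A_\Gamma\nabla_\Gamma z_\Gamma)\,dt+\partial^A_\nu z\,dt\\
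\qquad\qquad=(-b_1z_\Gamma-z_\Gamma B\cdot\nu+\dv_\Gamma(z_\Gamma B_\Gamma))\,dt-b_2z_\Gamma\,dW&\text{on }\Sigma,\\
z_\Gamma=z|_\Gamma&\text{on }\Sigma,\\
(z,z_\Gamma)|_{t=0}=\mathbf z_0&\text{in }G\times\Gamma.
\end{cases}}
\end{equation}
For its solutions we write
\[
\cE(t)=\E|(z(t),z_\Gamma(t))|^2,\qquad \cO(s,t)=\E\int_s^t\!\!\int_{G_0}z^2\,dx\,dt' .
\]
Part (b) of Theorem \ref{thm1} will follow from the next observability inequality.

\begin{thm}\label{thm2}
Let $B_\Gamma\in\cG$ and assume {\rm(H1)--(H2)}. For all $\delta\in[0,1]$ and $\mathbf z_0\in\mathbb L^2$, the solution of \eqref{forw} satisfies
\[
\cE(T)\le e^{C(1+T^{-m})}\,\cO(0,T),
\]
with $C$ and $m$ as in Theorem \ref{thm1}.
\end{thm}

Let us describe the argument. Suppose that a solution decays at a rate of order at most $\lambda$ and is very small outside a layer slightly thicker than $1/\lambda$. Its trace then has almost no low frequencies. By the boundary equation, the same holds for $\dv_\Gamma(z_\Gamma B_\Gamma)$. On the other hand, the decay rate confines the local Fourier transform of the trace to a thin shell, and multiplication by a generic $C^\alpha$ field sends every function with such a spectrum to low frequencies, with relative amplitude about $\lambda^{-\alpha}$. The other drift terms contribute only about $\lambda^{-1}$, and the noise disappears under a conditional expectation. This contradiction shows that the solution penetrates the bulk. The Carleman estimate of \cite{BBEM} then carries the information to $G_0$ at a cost $e^{o(\lambda)}$, which the dissipation can pay for.

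Several ingredients are borrowed. Recovering a spectrally sparse signal by random multiplication and low-pass filtering is the principle of the random demodulator \cite{TLDRB}. Relating the decay rate of a solution to its spectrum goes back to \cite{AN}. The final iteration is Miller's version \cite{Miller} of the method of \cite{LR}.

Section \ref{sec2} deals with well-posedness. In Section \ref{sec3} we construct $\cG$. Section \ref{sec4} contains the boundary layer estimate and the proof of Theorem \ref{thm2}. In Section \ref{sec5} we prove Theorem \ref{thm1}, Corollary \ref{semi} and Proposition \ref{sharp}.

\section{Well-posedness of equations}\label{sec2}

Let $\mathbb V_0=H^1(G)$, and let $\mathbb V_\delta=\{w\in H^1(G):w|_\Gamma\in H^1(\Gamma)\}$ for $\delta>0$. Put
\[
\|w\|_\delta^2=\|w\|_{H^1(G)}^2+\delta\|\nabla_\Gamma w\|^2_{L^2(\Gamma)}.
\]
We identify $w$ with $(w,w|_\Gamma)$, so that $\mathbb V_\delta$ is densely and compactly embedded in $\mathbb L^2$. Define
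\begin{align*}
\fa(t;z,w)={}&\int_G\big[(A\nabla z+zB)\cdot\nabla w+a_1zw\big]dx\\
&+\int_\Gamma\big[\delta A_\Gamma\nabla_\Gamma z\cdot\nabla_\Gamma w+zB_\Gamma\cdot\nabla_\Gamma w+b_1zw\big]d\sigma .
\end{align*}
When $\delta=0$, the term containing $B_\Gamma$ is the pairing of $H^{1/2}(\Gamma)$ with $H^{-1/2}(\Gamma)$. Constants $C,c>0$ may change from line to line. They never depend on $\delta$, on $T$ or on the solution.

\begin{lm}\label{form}
If $B_\Gamma\in\cX^\alpha$ with $\alpha>1/2$, then
\[
|\fa(t;z,w)|\le C\|z\|_\delta\|w\|_\delta,\qquad \fa(t;z,z)\ge c\|z\|_\delta^2-C|z|^2 .
\]
\end{lm}

\begin{proof}
Only the term containing $B_\Gamma$ needs comment. Fix $\alpha'\in(1/2,\alpha)$. The Gagliardo seminorm shows that $C^{\alpha'}$ functions are multipliers of $H^{1/2}(\Gamma)$. By interpolation, $\nabla_\Gamma$ maps $H^{1/2}(\Gamma)$ into $H^{-1/2}(\Gamma)$. The term is therefore bounded by $C\|B_\Gamma\|_{C^{\alpha'}}\|z\|_{H^1(G)}\|w\|_{H^1(G)}$.

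By mollifying and applying $\pi_x$, write $B_\Gamma=V_1+V_2$, where $V_1$ is a $C^1$ tangent field and $\|V_2\|_{C^{\alpha'}}$ is as small as we wish. The contribution of $V_2$ to $\fa(t;z,z)$ is absorbed by the diffusion in $G$. That of $V_1$ equals $-\frac12\int_\Gamma z^2\dv_\Gamma V_1\,d\sigma$.
\end{proof}

\begin{df}
A weak solution of \eqref{forw} is a process $z\in L^2_\cF(0,T;\mathbb V_\delta)\cap L^2_\cF(\Omega;C([0,T];\mathbb L^2))$ with $z(0)=\mathbf z_0$ such that, for all $w\in\mathbb V_\delta$,
\begin{equation}\label{weak}
d\langle z,w\rangle+\fa(t;z,w)\,dt=-\langle(a_2z,b_2z_\Gamma),w\rangle\,dW .
\end{equation}
A weak solution of \eqref{back} consists of $y$ in the same class, with $y(T)=\mathbf y_T$, and $(Y,\widetilde Y)\in L^2_\cF(0,T;\mathbb L^2)$ such that
\[
d\langle y,w\rangle=\Big[\fa(t;w,y)+\langle(a_2Y,b_2\widetilde Y),w\rangle+\int_{G_0}uw\,dx\Big]dt+\langle(Y,\widetilde Y),w\rangle\,dW .
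\]
\end{df}

By Lemma \ref{form}, the variational theory in the triple $\mathbb V_\delta\subset\mathbb L^2\subset\mathbb V_\delta'$ applies \cite{DM,KR,Zhou}. Both equations have unique weak solutions, and It\^o's formula holds for their inner products. For $t\ge s$, the identity \eqref{weak} extends to bounded $\cF_s$-measurable test functions.

\begin{lm}
For $0\le t-s\le1$, the solution of \eqref{forw} satisfies
\begin{gather}
\cE(t)+\E\int_s^t\|z\|_\delta^2\,dt'\le C\cE(s),\label{energy}\\
\E|z(t)-z(s)|^2\le C(t-s)\,\E\|z(s)\|_\delta^2 .\label{cont}
\end{gather}
\end{lm}

\begin{proof}
It\^o's formula, Lemma \ref{form} and Gronwall's inequality give \eqref{energy}. For \eqref{cont}, assume that the right-hand side is finite and put $w=z-z(s)$. The drift of $|w|^2$ is
\[
-2\fa(t;w,w)-2\fa(t;z(s),w)+|(a_2z,b_2z_\Gamma)|^2\le C|w|^2+C\|z(s)\|_\delta^2,
\]
and Gronwall's inequality applies again.
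\end{proof}

\section{Construction of the convection fields}\label{sec3}

\subsection{Scales, charts and shells}
Put $n=N-1$. The basic parameter $R$ is a large power of $2$, and
\begin{equation}\label{scales}
r=R^2,\qquad M=R^{12N},\qquad P=M^6,\qquad \lambda=R^k .
\end{equation}
The letter $K$ denotes exponents that depend \emph{only on $N$}, and never on $k$. The integer $k=k(N,\alpha)$ is taken so large that
\begin{equation}\label{kchoice}
R^K\lambda^{-1/2}+R^K\lambda^{2\alpha-2}\le P^{-1}
\end{equation}
for each of the finitely many exponents $K$ occurring below. The constants $C,c$ may depend on $k$ but not on $R$. All estimates are asserted for $R$ sufficiently large, with a threshold that depends on the same data as the constants.

For each $R$, fix a maximal $P/(2\lambda)$-separated family of points $x_l\in\Gamma$. It has at most $C\lambda^n$ elements. Choose orthonormal coordinates centered at $x_l$ with $\nu(x_l)=e_N$. Near $x_l$ we have $G=\{x_N<\mathsf h_l(x')\}$, where $\mathsf h_l(0)=0$, $\nabla\mathsf h_l(0)=0$ and $\|\mathsf h_l\|_{C^2}\le C$. Set
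\begin{gather*}
\Phi_l(y,s)=\big(y/\lambda,\ s/\lambda+\mathsf h_l(y/\lambda)\big),\\
I=(-P,P)^n,\qquad \T=(-\pi P,\pi P)^n,\qquad U=\T\times(-\pi P,0).
\end{gather*}
In this section and the next, $y$ denotes this local variable. The sets $\Phi_l(I\times\{0\})$ cover $\Gamma$, and the sets $\Phi_l(\overline U)$ have bounded overlap. We write $(f,g)=\int_\T fg\,dy$. For $V\in\cX^\alpha$, let $V_l(y)\in\R^n$ be the vector of the first $n$ components of $V(\Phi_l(y,0))$. Then
\begin{equation}\label{holder}
|V_l(y)-V_l(y')|\le C\|V\|_{C^\alpha}(|y-y'|/\lambda)^\alpha .
\end{equation}

Fix a real $\chi\in C_c^\infty((-2,2)^n)$ with $\int\chi=1$ and $\partial_1\chi=1$ on $[-1,1]^n$. For $q\in\mathbb Z^n$ with $|rq|_\infty\le P$, put $\chi_q(y)=\chi(y/r-q)$. Sums over $q$ refer to these indices. The cubes $rq+[-r,r]^n$ cover $I$.

Let $L\ge1$ be an integer. An \emph{$L$-shell} is a set
\begin{equation}\label{shell}
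S=\{\xi\in P^{-1}\mathbb Z^n:\ |\fp(\xi)-\mu|\le1/M\},\qquad \fp(\xi)=(H\xi\cdot\xi)^{1/2}+D\xi\cdot\xi,
\end{equation}
where $H$ and $D$ are symmetric matrices with $L^{-1}\le H\le L$ and $0\le D\le R^7$, and $|\mu|\le1$. For $S\subset P^{-1}\mathbb Z^n$, let $\mathcal P_S\subset L^2(\T)$ be the span of the functions $e^{i\xi\cdot y}$, $\xi\in S$.

\begin{lm}\label{count}
Fix $L$. There is a family of at most $R^K$ sets $S'\subset P^{-1}\mathbb Z^n\cap\{|\xi|\le C\}$, each with $\#S'\le CP^n/M$, such that every $L$-shell is contained in one of them.
\end{lm}

\begin{proof}
All the sets $\{|\fp-\mu|\le3/M\}$ lie in a fixed ball. On this ball, $\fp-\mu$ changes by at most $1/M$ when $(H,D,\mu)$ moves by $c/M$. Take a $c/M$-net of the parameter set and, for each of its points, let $S'=\{\xi\in P^{-1}\mathbb Z^n:|\fp(\xi)-\mu|\le2/M\}$.

The function $\fp$ is $CR^7$-Lipschitz on bounded sets. Hence the cubes of side $1/P$ centered at the points of $S'$ lie in $\{\xi\in\R^n:|\fp(\xi)-\mu|\le3/M\}$. This set has measure at most $C/M$, because $\fp$ increases along every ray at a rate at least $L^{-1/2}$.
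\end{proof}

\subsection{Scattering fields}

\begin{df}\label{scat}
A field $V\in\cX^\alpha$ is \emph{$(L,R)$-scattering} if, in every chart $l$, there are vectors $\kappa_q\in\R^n$ with $|V_l-\kappa_q|\le r\lambda^{-\alpha}$ on $\supp\chi_q$ such that the functions
\[
g_q=\lambda^\alpha r^{-n/2}\,(V_l-\kappa_q)\cdot\nabla\chi_q
\]
satisfy
\begin{equation}\label{frame}
\sum_q|(f,g_q)|^2\ge R^{-3N-3}\Big(\|f\|_{L^2(I)}^2-R^{-1}\|f\|^2_{L^2(\T)}\Big)
\end{equation}
for every $L$-shell $S$ and every $f\in\mathcal P_S$. The set $\cG$ consists of the fields which, for each $L$, are $(L,R)$-scattering for all sufficiently large $R$.
\end{df}

Being $(L,R)$-scattering is a closed condition, since the $\kappa_q$ stay bounded along a convergent sequence of fields. Thus $\cG$ is a Borel set. Note also that $|g_q|\le Cr^{-n/2}$. By bounded overlap,
\begin{equation}\label{bessel}
\sum_q|(f,g_q)|^2+r^{-n}\sum_q|(f,\chi_q)|^2\le C\|f\|^2_{L^2(\T)}\qquad\text{for all }f\in L^2(\T).
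\end{equation}

We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}. If $Y_q$ are independent centered Hermitian $d\times d$ matrices with $\|Y_q\|\le\rho$ and $\|\sum_q\E'Y_q^2\|\le s$, then
\begin{equation}\label{bern}
\mathbb P'\Big(\Big\|\sum_qY_q\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2s+2\rho t/3}\Big).
\end{equation}

\begin{prop}\label{generic}
For all $V\in\cX^\alpha$ and $\varepsilon>0$, we have $V+\varepsilon X\in\cG$, $\mathbb P'$-a.s.
\end{prop}

\begin{proof}
Fix $L$ and $R$, and define $j$ by $2^j=\lambda R$. Write
\[
V+\varepsilon X=V^0+aX_j,\qquad a=\varepsilon j^{-2}(\lambda R)^{-\alpha},
\]
and condition on all $\gamma_{j',p}$ with $j'\ne j$. Then $V^0$ is fixed, and its $C^\alpha$ norm has a deterministic bound. In a given chart take $\kappa_q=V^0_l(rq)$. By \eqref{holder}, on $\supp\chi_q$ we have
\[
|(V+\varepsilon X)_l-\kappa_q|\le C(r/\lambda)^\alpha+Ca\le r\lambda^{-\alpha}.
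\]
Let $\Upsilon_p(y)$ be the value of $\Upsilon(2^jx-p)$ at the point $x=\Phi_l(y,0)$. These functions form a partition of unity on $\T$. Their supports have diameter at most $C/R$, and a ball of radius $C/R$ meets a bounded number of them.

\smallskip\noindent\emph{Step 1: the mean.}
For $F\in H^1_0(\T)$, extended by zero, we claim that
\begin{equation}\label{avg}
\|F\|^2\le CR^n\sum_p|(F,\Upsilon_p)|^2+CR^{-2}\|\nabla F\|^2 .
\end{equation}
Let $F_p$ be the mean of $F$ on a ball of radius $C/R$ containing $\supp\Upsilon_p$. Then $\sum_p|F_p|^2\le CR^n\|F\|^2$. By Poincar\'e's inequality on these balls,
\begin{align*}
\|F\|^2&=\sum_p\overline{F_p}\,(F,\Upsilon_p)+\sum_p\int\Upsilon_pF\,\overline{(F-F_p)}\,dy\\
&\le CR^{n/2}\|F\|\Big(\sum_p|(F,\Upsilon_p)|^2\Big)^{1/2}+CR^{-1}\|F\|\|\nabla F\|,
\end{align*}
which proves \eqref{avg}.

Let $S'$ be one of the sets of Lemma \ref{count} and let $f\in\mathcal P_{S'}$. The number $(f,g_q)$ is an affine function of the vectors $\gamma_{j,p}$, whose covariance is $\frac13\mathrm{Id}$ in every orthonormal frame. The coefficient of $\gamma_{j,p}$ is the vector $a\lambda^\alpha r^{-n/2}\int f\Upsilon_p\,\pi_x(\nabla\chi_q,0)\,dy$. Keeping only its first component, we obtain
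\[
\E'|(f,g_q)|^2\ge\tfrac13a^2\lambda^{2\alpha}r^{-n-2}\sum_p|(fm_q,\Upsilon_p)|^2,\qquad m_q=r\,e_1\cdot\pi_x(\nabla\chi_q,0).
\]
In the chart, $\nu=e_N+O(P/\lambda)$. Hence $m_q\ge1/2$ on $rq+[-r,r]^n$. Moreover $|m_q|+|\nabla m_q|\le C$, and $\|\nabla f\|_{L^2(\T)}\le C\|f\|_{L^2(\T)}$. We apply \eqref{avg} to $F=fm_q$ and sum over $q$:
\[
\E'\sum_q|(f,g_q)|^2\ge c\,\varepsilon^2j^{-4}R^{-3n-4-2\alpha}\Big(\|f\|^2_{L^2(I)}-CR^{-2}\|f\|^2_{L^2(\T)}\Big).
\]
Since $\alpha<1$ and $j=O(\log R)$, the prefactor exceeds $R^{-3n-6}=R^{-3N-3}$. The left-hand side being nonnegative, we conclude that
\begin{equation}\label{mean}
\E'\sum_q|(f,g_q)|^2\ge R^{-3N-3}\Big(\|f\|^2_{L^2(I)}-\tfrac12R^{-1}\|f\|^2_{L^2(\T)}\Big).
\end{equation}

\smallskip\noindent\emph{Step 2: the fluctuations.}
Let $Y_q\ge0$ be the operator on $\mathcal P_{S'}$ whose quadratic form is $|(f,g_q)|^2$. By Lemma \ref{count}, $\|f\|_\infty^2\le CM^{-1}\|f\|_{L^2(\T)}^2$ on $\mathcal P_{S'}$. Also $\|g_q\|_{L^1}\le Cr^{n/2}$. Therefore
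\[
\|Y_q\|\le\rho:=Cr^n/M .
\]
By \eqref{bessel}, $\sum_qY_q\le C$. It follows that $\sum_q\E'(Y_q-\E'Y_q)^2\le C\rho$, and the same holds for any subfamily.

For indices $q$ in a fixed class modulo $5\mathbb Z^n$, the supports of the $\chi_q$ are at mutual distance at least $r$. The corresponding $Y_q$ depend on disjoint sets of vectors $\gamma_{j,p}$, so they are independent. Apply \eqref{bern} in each class with $t=\frac125^{-n}R^{-3N-4}$. Here $t^2/\rho\ge cR^{4N-6}\ge cR^2$. Thus
\[
\Big\|\sum_q(Y_q-\E'Y_q)\Big\|\le\tfrac12R^{-3N-4}
\]
outside an event of probability at most $R^Ke^{-cR^2}$. Together with \eqref{mean}, this gives \eqref{frame} on $\mathcal P_{S'}$.

Taking the union over the sets $S'$ and over the charts, we see that $V+\varepsilon X$ fails to be $(L,R)$-scattering with probability at most $C\lambda^nR^Ke^{-cR^2}$. This is summable over the powers of $2$. The Borel--Cantelli lemma, applied for each $L$, finishes the proof.
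\end{proof}

\section{Boundary layer estimate for forward stochastic parabolic equations and proof of Theorem \ref{thm2}}\label{sec4}

In this section $B_\Gamma\in\cG$, $z$ is a solution of \eqref{forw}, and
\[
G^\eta=\{x\in G:\operatorname{dist}(x,\Gamma)>\eta\}.
\]

\subsection{Propagation of smallness up to a thin layer}
Choose, as in \cite{FI}, a function $\psi\in C^2(\overline G)$ that is positive in $G$, vanishes on $\Gamma$ and has all its critical points in a compact subset of $G_0$. We need the Carleman estimate of \cite[Theorem 3.1]{BBEM} only for processes that vanish near $\Gamma$. For these, the boundary terms are absent and the surface diffusion plays no role.

\begin{lm}[\cite{BBEM}]\label{carl}
There are constants $\mu_0,C_0,C\ge1$, depending only on $G,G_0,\Lambda$, with the following property. Let $0<h\le1/2$ and $[t_0-h,t_0+h]\subset[0,T]$, and put
\[
\sigma(t)=\frac{C_0h}{h^2-(t-t_0)^2},\qquad \varpi(x)=e^{2\mu_0|\psi|_\infty}-e^{\mu_0\psi(x)} .
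\]
Let $\zeta$ be a weak solution on this time interval of
\[
d\zeta-\dv(A\nabla\zeta)\,dt=(F_0+\dv F)\,dt+F_1\,dW,
\]
where $F_0,F,F_1$ are adapted and square integrable, and $\zeta,F_0,F,F_1$ vanish in a neighborhood of $\Gamma$. Then, with time integrals over $(t_0-h,t_0+h)$,
\begin{align*}
\E\int\!\!\int_Ge^{-2\sigma\varpi}\sigma^3\zeta^2\le{}& C\,\E\int\!\!\int_{G_0}e^{-2\sigma\varpi}\sigma^3\zeta^2\\
&+C\,\E\int\!\!\int_Ge^{-2\sigma\varpi}\big(F_0^2+\sigma^2F_1^2+\sigma^2|F|^2\big).
\end{align*}
\end{lm}

This is the cited theorem on an interval of length $2h$, with the large parameter equal to $C_0h$. The translation in time is obtained by conditioning on $\cF_{t_0-h}$. The matrix $A$ enters the constants only through the bounds in (H1).

\begin{lm}\label{propag}
For all sufficiently small $\eta,h>0$ and $[t_0-h,t_0+h]\subset[0,T]$,
\[
\E\int_{|t-t_0|<c\eta h}\int_{G^\eta}z^2\,dx\,dt\le e^{C/h}\,\cO(t_0-h,t_0+h)+\frac{C}{(\eta h)^2}\,e^{-c\eta/h}\,\cE(t_0-h).
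\]
\end{lm}

\begin{proof}
Since $\psi\ge c\operatorname{dist}(\cdot,\Gamma)$, we can take $\gamma=c\eta$ with $\psi\ge2\gamma$ on $G^\eta$. Let $\rho$ be a cutoff equal to $0$ on $\{\psi\le\gamma/2\}$ and to $1$ on $\{\psi\ge\gamma\}$, with $0\le\rho\le1$ and $|\nabla\rho|\le C/\gamma$. Lemma \ref{carl} applies to $\zeta=\rho z$ with
\[
F_0=-a_1\zeta-(A\nabla z+zB)\cdot\nabla\rho,\qquad F=\zeta B-zA\nabla\rho,\qquad F_1=-a_2\zeta .
\]
We have $\sigma\ge\sigma_0:=C_0/h$. For small $h$, the source terms containing $\zeta$ are therefore absorbed by the left-hand side.

Put $\varpi_1=e^{2\mu_0|\psi|_\infty}-e^{\mu_0\gamma}\ge c$. On $\supp\nabla\rho$ we have $\varpi\ge\varpi_1$, so that $\sigma^2e^{-2\sigma\varpi}\le\sigma_0^2e^{-2\sigma_0\varpi_1}$ for small $h$. On $G^\eta$ we have $\varpi\le\varpi_1-\gamma$, and for $|t-t_0|<\gamma h$ we have $\sigma\le\sigma_0(1+2\gamma^2)$. On this set, for small $\gamma$,
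\[
e^{-2\sigma\varpi}\ge e^{-2\sigma_0\varpi_1+\sigma_0\gamma}.
\]
Finally $\sigma^3e^{-2\sigma\varpi}\le C$ everywhere. It follows that
\[
\E\int_{|t-t_0|<\gamma h}\int_{G^\eta}z^2\le Ce^{2\sigma_0\varpi_1}\cO(t_0-h,t_0+h)+C\frac{\sigma_0^2}{\gamma^2}e^{-\sigma_0\gamma}\,\E\int_{t_0-h}^{t_0+h}\|z\|^2_{H^1(G)}dt .
\]
We conclude by \eqref{energy}.
\end{proof}

\subsection{Boundary layer estimate}
The next proposition is the core of the paper. It says that a solution with a prescribed decay rate cannot stay inside the layer of width $R/\lambda$.

\begin{prop}\label{layer}
For all sufficiently large $R$, the following holds uniformly in $\delta\in[0,1]$. Let $\eta=R/\lambda$, $|\mu|\le1$ and $J=[t_*-M^3/\lambda,\,t_*+M^3/\lambda]\subset[0,T]$. Assume that
\begin{equation}\label{hyp}
\cE(t_*)=1,\qquad \cE(t)\le2e^{-2\mu\lambda(t-t_*)}\quad\text{for }t\in J .
\end{equation}
Then
\begin{equation}\label{concl}
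\E\int_Je^{2\mu\lambda(t-t_*)}\int_{G^\eta}z^2\,dx\,dt>\lambda^{-4}.
\end{equation}
\end{prop}

\begin{proof}
Suppose that \eqref{concl} fails.

\smallskip\noindent\emph{Step 1: the rescaled equation.}
We replace time by $\lambda(t-t_*)$ and keep the notation $t$, $\cF_t$ and $\cE$. Thus $J=[t_1,-t_1]$ with $t_1=-M^3$. If $\widetilde W$ is the rescaled Brownian motion, \eqref{weak} becomes
\begin{equation}\label{weak2}
d\langle z,w\rangle+\lambda^{-1}\fa(t;z,w)\,dt=-\lambda^{-1/2}\langle(a_2z,b_2z_\Gamma),w\rangle\,d\widetilde W .
\end{equation}
Put
\[
\cN^2=|z|^2+\lambda^{-1}\|z\|_\delta^2+\lambda^3\|z\|^2_{L^2(G^\eta)} .
\]
By \eqref{energy}, \eqref{hyp} and the failure of \eqref{concl},
\begin{equation}\label{unit}
\E\int_{a}^{a+1}e^{2\mu t}\cN^2\,dt\le C\qquad\text{whenever }[a,a+1]\subset J .
\end{equation}
Poincar\'e's inequality along the normals to $\Gamma$ gives
\begin{equation}\label{bulk}
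\|z\|^2_{L^2(G)}\le C\|z\|^2_{L^2(G^\eta)}+C\eta^2\|\nabla z\|^2_{L^2(G)}\le CR^2\lambda^{-1}\cN^2 .
\end{equation}

In the chart $l$, let $Z=\lambda^{-n/2}z\circ\Phi_l$ on $U$, and let $v=Z(\cdot,0)$ on $\T$. We omit the index $l$ from these and other local objects. Define, with $L^2$ norms,
\[
\cN_l^2=\|v\|^2+\delta\lambda\|\nabla v\|^2+\|\nabla Z\|^2+R^{-2}\|Z\|^2+\lambda^2\|Z\|^2_{L^2(U\cap\{s<-2R\})} .
\]
The map $\Phi_l$ has Jacobian $\lambda^{-N}$ and sends $U\cap\{s<-2R\}$ into $G^\eta$. By \eqref{bulk} and bounded overlap,
\begin{equation}\label{sumN}
\sum_l\cN_l^2\le C\cN^2 .
\end{equation}

Let $A_0=A(t_1,x_l)$, written in the frame of the chart. Let $D$ be the restriction of $\delta\lambda A_\Gamma(t_1,x_l)$ to the tangent space. Both matrices are $\cF_{t_1}$-measurable. Write $V_l=(B_\Gamma)_l$.

Call a function $\varphi$ on $U$ \emph{admissible} if it is $\cF_{t_1}$-measurable, vanishes on $\partial U\setminus\{s=0\}$ and satisfies $\|\varphi\|_{W^{1,\infty}}\le R^K$. To it we associate its trace $\varphi_0=\varphi(\cdot,0)$ and the test function $w=\lambda^{n/2}\varphi\circ\Phi_l^{-1}$, extended by zero. In the chart, we have $\lambda\nabla\Phi_l=\mathrm{Id}+O(P/\lambda)$. The matrices $A$ and $A_\Gamma$ vary by $O(P/\lambda)$ over the chart and over $J$, and $|U|\le R^K$. A change of variables therefore gives
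\begin{align}
\langle z,w\rangle&=(v,\varphi_0)+O(R^K\lambda^{-1}\cN_l),\label{loc1}\\
\lambda^{-1}\fa(t;z,w)&=\int_UA_0\nabla Z\cdot\nabla\varphi+(D\nabla v,\nabla\varphi_0)\notag\\
&\qquad+(v,V_l\cdot\nabla\varphi_0)+O(R^K\lambda^{-1}\cN_l).\label{loc2}
\end{align}
Formula \eqref{loc2} holds provided that $\delta\lambda\le R^6$ or $\varphi_0=0$. The terms containing $B$, $b_1$ and $a_1$ carry the factors $\lambda^{-1}$, $\lambda^{-1}$ and $\lambda^{-2}$ and are included in the remainder. For the convection term we used that a tangent field acts in graph coordinates through its first $n$ components. The coefficient of $d\widetilde W$ in \eqref{weak2} is $O(R^K\lambda^{-1/2}\cN_l)$.

By \eqref{unit}, there is $C_1$ such that the times $t_2\in[-1,0]$ with
\begin{equation}\label{good}
\E\cN(t_2)^2\le C_1
\end{equation}
form a set of measure at least $3/4$. At such a time, $\cE(t_2)\ge c$ by \eqref{energy} and \eqref{hyp}, whereas $\E\|z(t_2)\|^2_{L^2(G)}\le CR^2/\lambda$ by \eqref{bulk}. Hence the mass lies on the boundary:
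\begin{equation}\label{mass}
\sum_l\E\|v(t_2)\|^2_{L^2(I)}\ge c .
\end{equation}

Write $A_0=\begin{pmatrix}A'&a'\\a'^{\top}&a_{NN}\end{pmatrix}$ and $H=a_{NN}A'-a'\otimes a'$. There is an integer $L$, depending only on $\Lambda$ and $N$, with $L^{-1}\le H\le L$. We take $R$ so large that $B_\Gamma$ is $(L,R)$-scattering. Let $\kappa_q$ and $g_q$ be given by Definition \ref{scat}. They are deterministic.

\smallskip\noindent\emph{Step 2: low frequencies.}
We claim that, at every time $t_2$ satisfying \eqref{good},
\begin{align}
r^{-n}\sum_{l,q}\E|(v(t_2),\chi_q)|^2&\le C/M,\label{low1}\\
\sum_{l,q}\E|(v(t_2),g_q)|^2&\le C/M\qquad\text{if }\delta\lambda\le R^6 .\label{low2}
\end{align}

We first build test functions with prescribed Cauchy data. Let each of $f_0,f_1$ be either zero or a derivative of $\chi_q$ of order $0$, $1$ or $2$. Define
\begin{gather*}
\varphi_{(0)}=f_0,\qquad \varphi_{(1)}=(f_1-a'\cdot\nabla f_0)/a_{NN},\\
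\varphi_{(i+2)}=-\big(2a'\cdot\nabla\varphi_{(i+1)}+\dv(A'\nabla\varphi_{(i)})\big)/a_{NN}.
\end{gather*}
By induction, the derivatives of order $j$ of $\varphi_{(i)}$ are $O(r^{1-i-j})$. The sum $\sum_{i=0}^{k+1}s^i\varphi_{(i)}(y)/i!$ has trace $f_0$ and conormal derivative $f_1$ on $\{s=0\}$. When $\dv(A_0\nabla\,\cdot\,)$ is applied to it, only terms in $s^k$ and $s^{k+1}$ remain. For $|s|\le3R$, they are $O((R/r)^k)=O(\lambda^{-1})$.

Multiply this sum by a smooth function of $s$ equal to $1$ for $s\ge-2R$ and to $0$ for $s\le-3R$. We obtain an admissible $\varphi$ such that $\dv(A_0\nabla\varphi)$ is $O(\lambda^{-1})$ for $s\ge-2R$ and $O(R^K)$ for $s<-2R$. By Green's formula and the last term in the definition of $\cN_l$,
\begin{equation}\label{green}
\varphi_0=f_0,\qquad \int_UA_0\nabla Z\cdot\nabla\varphi=(v,f_1)+O(R^K\lambda^{-1}\cN_l).
\end{equation}

Take $0\le\theta\in C_c^\infty(t_2,t_2+1/M)$ with $\int\theta=1$ and $\|\theta\|_{C^2}\le CM^3$. For a process $F$, put
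\[
[F]_\theta=\E\Big(\int\theta(t)F(t)\,dt\ \Big|\ \cF_{t_2}\Big),
\]
and define $[F]_{\theta'}$, $[F]_{\theta''}$ in the same way. The stochastic integral in \eqref{weak2} has zero conditional expectation, so
\begin{equation}\label{condid}
[\lambda^{-1}\fa(t;z,w)]_\theta=[\langle z,w\rangle]_{\theta'},\qquad [\lambda^{-1}\fa(t;z,w)]_{\theta'}=[\langle z,w\rangle]_{\theta''}.
\end{equation}
Call a random variable \emph{negligible} if its second moment is at most $R^K\lambda^{-2}\,\E\int_{-1}^1\cN_l^2\,dt$.

First take $(f_0,f_1)=(0,f)$. By \eqref{loc1}, \eqref{loc2}, \eqref{green} and \eqref{condid},
\begin{equation}\label{neg1}
[(v,f)]_\theta\ \text{ and }\ [(v,f)]_{\theta'}\ \text{ are negligible}
\end{equation}
whenever $f$ is a derivative of $\chi_q$ of order at most $2$. This holds for every $\delta\in[0,1]$.

Next assume $\delta\lambda\le R^6$ and take $(f_0,f_1)=(\chi_q,0)$. The same formulas show that
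\[
[(v,V_l\cdot\nabla\chi_q)]_\theta-[(v,\chi_q)]_{\theta'}-[(v,\dv(D\nabla\chi_q))]_\theta
\]
is negligible. The matrix $D$ is $\cF_{t_2}$-measurable and $|D|\le R^7$. By \eqref{neg1}, the last two terms are negligible, and so is $[(v,\kappa_q\cdot\nabla\chi_q)]_\theta$. Hence $\lambda^{-\alpha}[(v,g_q)]_\theta$ is negligible.

There are at most $R^K$ indices $q$ in each chart. Summing over $q$ and $l$, and using \eqref{sumN}, \eqref{unit} and \eqref{kchoice}, we get
\[
\sum_{l,q}\E\big|[(v,\chi_q)]_\theta\big|^2\le\frac1M,\qquad
\sum_{l,q}\E\big|[(v,g_q)]_\theta\big|^2\le R^K\lambda^{2\alpha-2}\le\frac1M,
\]
the second estimate under the assumption $\delta\lambda\le R^6$. Finally, \eqref{cont} and \eqref{good} give
\[
\sum_l\E\|v(t)-v(t_2)\|^2\le C/M\qquad\text{for }t\in\supp\theta .
\]
Since $v(t_2)$ is $\cF_{t_2}$-measurable and $\int\theta=1$, Jensen's inequality and \eqref{bessel} yield \eqref{low1} and \eqref{low2}.

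\smallskip\noindent\emph{Step 3: the case $\delta\lambda>R^6$.}
Since $r^{-n}\int\chi_q=1$, Poincar\'e's inequality on the cubes $rq+(-2r,2r)^n$ gives
\[
\|v\|^2_{L^2(I)}\le Cr^{-n}\sum_q|(v,\chi_q)|^2+Cr^2\|\nabla v\|^2\le Cr^{-n}\sum_q|(v,\chi_q)|^2+CR^{-2}\cN_l^2 .
\]
At a time satisfying \eqref{good}, the estimates \eqref{mass} and \eqref{low1} lead to $c\le C/M+CR^{-2}$. This is impossible for large $R$. From now on $\delta\lambda\le R^6$.

\smallskip\noindent\emph{Step 4: concentration on a shell.}
Let $\fp$ and $S$ be given by \eqref{shell} with the present $H$, $D$ and $\mu$. Then $S$ is an $\cF_{t_1}$-measurable $L$-shell. Let $\Pi$ be the orthogonal projection of $L^2(\T)$ onto $\mathcal P_S$. Take $\vartheta\in C_c^\infty((-3P,3P)^N)$, equal to $1$ on $[-2P,2P]^N$, with $0\le\vartheta\le1$ and $|\nabla\vartheta|\le C/P$. We also write $\vartheta$ for its restriction to $\{s=0\}$. We claim that
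\begin{equation}\label{conc}
\sum_l\E\int_{-1}^0\|(1-\Pi)(\vartheta v)\|^2\,dt\le C/M .
\end{equation}

For $\xi\in P^{-1}\mathbb Z^n$, put
\[
\fe_\xi(y,s)=(2\pi P)^{-n/2}\exp\Big(i\xi\cdot y+\frac{(H\xi\cdot\xi)^{1/2}-ia'\cdot\xi}{a_{NN}}\,s\Big).
\]
Then $\dv(A_0\nabla\fe_\xi)=0$, and the conormal derivative of $\fe_\xi$ on $\{s=0\}$ is $(H\xi\cdot\xi)^{1/2}\fe_\xi$. The number $\hat v_\xi=(\vartheta v,\fe_\xi(\cdot,0))$ is the Fourier coefficient of $\vartheta v$ at $-\xi$; note that $S=-S$. The trace inequality in the periodic half-space gives
\begin{equation}\label{high}
\sum_{|\xi|>M}|\hat v_\xi|^2\le M^{-1}\sum_\xi|\xi||\hat v_\xi|^2\le M^{-1}\|\nabla(\vartheta Z)\|^2\le CM^{-1}\cN_l^2 .
\end{equation}

For $|\xi|\le M$, the function $\vartheta\fe_\xi$ is admissible. Let $w_\xi$ be the associated test function and $c_\xi=\langle z,w_\xi\rangle$, all pairings being bilinear. Green's formula gives
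\begin{align*}
&\int_UA_0\nabla(\vartheta Z)\cdot\nabla\fe_\xi+(D\nabla(\vartheta v),\nabla_y\fe_\xi)+(\vartheta v,V_l(0)\cdot\nabla_y\fe_\xi)\\
&\qquad=\big(\fp(\xi)+iV_l(0)\cdot\xi\big)\hat v_\xi .
\end{align*}
We compare the left-hand side with the three main terms of \eqref{loc2} for $\varphi=\vartheta\fe_\xi$. To bound the differences in $\ell^2$, consider a combination $\fe=\sum_{|\xi|\le M}\beta_\xi\fe_\xi$ with $\sum|\beta_\xi|^2=1$. By orthogonality in $y$,
\begin{gather*}
\|\fe\|_{L^2(U)}\le CP^{1/2},\qquad\|\nabla\fe\|_{L^2(U)}\le CM^{1/2},\\
\|\fe(\cdot,0)\|_{L^2(\T)}=1,\qquad\|\nabla_y\fe(\cdot,0)\|_{L^2(\T)}\le M .
\end{gather*}
Using \eqref{holder} in the third line, the three differences satisfy
\begin{align*}
\Big|\int_U\fe\,A_0\nabla Z\cdot\nabla\vartheta-ZA_0\nabla\vartheta\cdot\nabla\fe\Big|&\le C\big(P^{-1/2}+RM^{1/2}P^{-1}\big)\cN_l,\\
\big|(D\nabla v,\fe\nabla_y\vartheta)-(vD\nabla_y\vartheta,\nabla_y\fe)\big|&\le CR^6MP^{-1}\cN_l,\\
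\big|(v,\fe V_l\cdot\nabla_y\vartheta)+(\vartheta v,(V_l-V_l(0))\cdot\nabla_y\fe)\big|&\le C\big(P^{-1}+M(P/\lambda)^\alpha\big)\cN_l .
\end{align*}
Each right-hand side is at most $CP^{-1/2}\cN_l$. There are at most $R^K$ frequencies with $|\xi|\le M$. By \eqref{kchoice}, the remainders in \eqref{loc1} and \eqref{loc2} and the noise coefficients obey the same $\ell^2$ bound, even after multiplication by $\fp(\xi)+iV_l(0)\cdot\xi$. Consequently \eqref{weak2} gives
\begin{gather}
dc_\xi=-\big(\fp(\xi)+iV_l(0)\cdot\xi\big)c_\xi\,dt+\rho_\xi\,dt+n_\xi\,d\widetilde W,\label{ode}\\
\sum_{|\xi|\le M}\big(|\rho_\xi|^2+|n_\xi|^2+|c_\xi-\hat v_\xi|^2\big)\le CP^{-1}\cN_l^2 .\label{oderr}
\end{gather}

Take $\varsigma\in C_c^\infty(-M^3,M^3)$ with $0\le\varsigma\le1$, $\varsigma=1$ on $[-1,0]$ and $|\varsigma'|\le CM^{-3}$. Let $\sum'$ denote the sum over $|\xi|\le M$, $\xi\notin S$, and put
\[
\Xi_l=\E\int_J\varsigma^2e^{2\mu t}\sum\nolimits'|c_\xi|^2\,dt .
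\]
Apply It\^o's formula to $\varsigma^2e^{2\mu t}|c_\xi|^2$. The purely imaginary term in \eqref{ode} drops out. Multiply by the $\cF_{t_1}$-measurable factor $\mathbbm 1_{\xi\notin S}\operatorname{sgn}(\fp(\xi)-\mu)$, take expectations and sum. Since $|\fp-\mu|>1/M$ outside $S$, we find
\begin{align*}
\frac2M\,\Xi_l&\le\E\int_Je^{2\mu t}\sum\nolimits'\big(2\varsigma|\varsigma'||c_\xi|^2+2\varsigma^2|c_\xi||\rho_\xi|+\varsigma^2|n_\xi|^2\big)dt\\
&\le\frac1M\,\Xi_l+CM\big(M^{-6}+P^{-1}\big)\,\E\int_Je^{2\mu t}\cN_l^2\,dt .
\end{align*}
Recall that $P=M^6$ and that $J$ has length $2M^3$. By \eqref{sumN} and \eqref{unit}, we get $\sum_l\Xi_l\le CM^{-4}M^3=C/M$. With \eqref{high} and \eqref{oderr}, this proves \eqref{conc}.

\smallskip\noindent\emph{Step 5: the contradiction.}
By \eqref{conc}, we can choose $t_2\in[-1,0]$ satisfying \eqref{good} such that the functions $f_l=\Pi(\vartheta v(t_2))$ satisfy
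\[
\sum_l\E\|\vartheta v(t_2)-f_l\|^2_{L^2(\T)}\le C/M .
\]
We have $\vartheta=1$ on $I$ and on the supports of the $g_q$. Hence \eqref{low2}, \eqref{bessel}, \eqref{mass} and \eqref{good} give
\[
\sum_{l,q}\E|(f_l,g_q)|^2\le\frac CM,\qquad \sum_l\E\|f_l\|^2_{L^2(I)}\ge c,\qquad\sum_l\E\|f_l\|^2_{L^2(\T)}\le C .
\]
Inequality \eqref{frame} holds for all $L$-shells simultaneously, so it applies to $f_l$ for almost every $\omega\in\Omega$. It yields
\[
R^{-3N-3}(c-C/R)\le CR^{-12N},
\]
which is false for large $R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
We return to the original time variable. Put $\tau=R^{-1/4}$ and $m=4k-1$, so that $\lambda\tau=\tau^{-m}$.

\begin{lm}\label{step}
For all sufficiently large $R$ and $[t_0-\tau,t_0+\tau]\subset[0,T]$,
\[
\cE(t_0+\tau)\le e^{C\lambda\tau}\,\cO(t_0-\tau,t_0+\tau)+e^{-\lambda\tau/5}\,\cE(t_0-\tau).
\]
\end{lm}

\begin{proof}
Let $t_*$ maximize the continuous function $e^{-\lambda(t-t_0)^2/\tau}\cE(t)$ on $[t_0-\tau,t_0+\tau]$. We may assume that $\cE(t_*)>0$. If $|t_*-t_0|\ge\tau/2$, then by \eqref{energy},
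\[
\cE(t_0+\tau)\le C\cE(t_0)\le Ce^{-\lambda\tau/4}\cE(t_*)\le Ce^{-\lambda\tau/4}\cE(t_0-\tau),
\]
and the assertion follows.

Otherwise, normalize $\cE(t_*)=1$ and put $\mu=(t_0-t_*)/\tau\in[-\frac12,\frac12]$. The maximality of $t_*$ gives
\begin{equation}\label{touch}
\cE(t)\le e^{-2\mu\lambda(t-t_*)+\lambda(t-t_*)^2/\tau}\le2e^{-2\mu\lambda(t-t_*)}\qquad\text{for }|t-t_*|\le2M^3/\lambda .
\end{equation}
Thus Proposition \ref{layer} applies. Let $\eta=R/\lambda$ and $h=R^{1/4}/\lambda=1/(\lambda\tau)$. Cover $J$ by at most $R^K\lambda$ intervals $\{|t-t'|<c\eta h\}$ with $t'\in J$, and use Lemma \ref{propag} on each of them. On such an interval, \eqref{touch} shows that $e^{2\mu\lambda(t-t_*)}\cE(t'-h)\le Ce^{R^{1/4}}$. Since $\eta/h=R^{3/4}$, we obtain
\[
\lambda^{-4}\le CR^K\lambda\Big(e^{M^3+C\lambda\tau}\,\cO(t_0-\tau,t_0+\tau)+\lambda^4e^{R^{1/4}-cR^{3/4}}\Big).
\]
For large $R$, the last term contributes less than $\lambda^{-4}/2$. As $M^3\le\lambda\tau$, we conclude that $1\le e^{C\lambda\tau}\cO(t_0-\tau,t_0+\tau)$. Finally, $\cE(t_0+\tau)\le C\cE(t_*)=C$.
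\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Given a small $\ell>0$, choose $R$ with $2\tau\le\ell<4\tau$. Apply Lemma \ref{step} on $[t-2\tau,t]$ and \eqref{energy} on $[t-\ell,t-2\tau]$. We get constants $\ell_0,c_2,C_2>0$, independent of $\delta$, such that
\begin{equation}\label{iter}
\cE(t)\le e^{C_2\ell^{-m}}\cO(t-\ell,t)+e^{-c_2\ell^{-m}}\cE(t-\ell)
\end{equation}
whenever $0<\ell\le\ell_0$ and $\ell\le t\le T$.

We now telescope as in \cite{Miller}. Define $\varrho\in(0,1)$ by $\varrho^{-m}=1+c_2/C_2$. Put $T'=\min(T,\ell_0)$, $s_j=T-T'+T'\varrho^j$ and $d_j=s_j-s_{j+1}$ for $j\ge0$. Then $(C_2+c_2)d_j^{-m}=C_2d_{j+1}^{-m}$, and \eqref{iter} gives
\[
e^{-C_2d_j^{-m}}\cE(s_j)-e^{-C_2d_{j+1}^{-m}}\cE(s_{j+1})\le\cO(s_{j+1},s_j).
\]
Sum over $j$. Since $\cE$ is bounded and $d_j\to0$, we obtain $\cE(T)\le e^{C_2d_0^{-m}}\cO(0,T)$, where $d_0=(1-\varrho)T'$. This is the required inequality.
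\end{proof}

\section{Proof of Theorem \ref{thm1}, Corollary \ref{semi} and Proposition \ref{sharp}}\label{sec5}

\begin{proof}[Proof of Theorem \ref{thm1}]
Part (a) is Proposition \ref{generic}. For (b), It\^o's formula shows that solutions of \eqref{back} and \eqref{forw} satisfy
\begin{equation}\label{dual}
\E\langle\mathbf y_T,z(T)\rangle-\E\langle y(0),\mathbf z_0\rangle=\E\int_0^T\!\!\int_{G_0}uz\,dx\,dt .
\end{equation}
Let $\mathcal Z\subset L^2_\cF(0,T;L^2(G_0))$ be the space of restrictions to $(0,T)\times G_0$ of solutions of \eqref{forw}. By Theorem \ref{thm2}, the linear functional $z\mapsto\E\langle\mathbf y_T,z(T)\rangle$ is well defined on $\mathcal Z$, and the square of its norm is at most $e^{C(1+T^{-m})}\E|\mathbf y_T|^2$. Let $u\in\overline{\mathcal Z}$ represent it. Then \eqref{dual} gives $\E\langle y(0),\mathbf z_0\rangle=0$ for all $\mathbf z_0\in\mathbb L^2$. Since $\cF_0$ is trivial, $y(0)=0$ in $\mathbb L^2$ almost surely.
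\end{proof}

\begin{proof}[Proof of Corollary \ref{semi}]
If the data are deterministic and $a_2=b_2=0$, then the elements of $\overline{\mathcal Z}$ are deterministic. So is the control above, and $Y=0$, $\widetilde Y=0$. Reversing time, we obtain null controls for the linear forward equation with potentials $a_1,b_1$. Their norms are bounded by a constant $C_*$, which depends on the potentials only through their sup norms.

Given $(w,w_\Gamma)\in L^2(0,T;\mathbb L^2)$, take $a_1=\int_0^1f'(sw)\,ds$ and $b_1=\int_0^1g'(sw_\Gamma)\,ds$. These potentials are uniformly bounded. Let $\mathcal T(w,w_\Gamma)$ be the set of solutions of the linear equation that start from the given initial state, vanish at time $T$ and have a control of norm at most $C_*$. This set is nonempty and convex.

By Lemma \ref{form}, all these sets lie in a bounded subset of $L^2(0,T;\mathbb V_0)\cap H^1(0,T;\mathbb V_0')$. By the Aubin--Lions lemma, they lie in a compact convex subset of $L^2(0,T;\mathbb L^2)$. Along a convergent sequence of arguments, a subsequence of the potentials converges boundedly and almost everywhere, so $\mathcal T$ has a closed graph. The Kakutani--Fan theorem gives a fixed point, which is the desired trajectory.
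\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Use the polar angle $\theta$, and write $B_\Gamma=b(\theta)x^\perp$, where $x^\perp=(-x_2,x_1)$. Put
\[
b_*=2\pi\Big(\int_0^{2\pi}\frac{d\theta}{b}\Big)^{-1},\qquad \Theta(\theta)=\int_0^\theta\frac{b_*}{b(\theta')}\,d\theta' .
\]
We first treat the constant field $b_*x^\perp$. For an integer $j\ge1$, let
\[
Z_j(t,x)=e^{-jt}|x|^j\cos\big(j(\theta+b_*t)\big),\qquad \widetilde B=-x+b_*x^\perp .
\]
This function is harmonic in $x$. It satisfies $\partial_tZ_j=\dv(Z_j\widetilde B)+2Z_j$ in $G$, and $\partial_tZ_j+\partial_\nu Z_j=b_*\partial_\theta Z_j$ on $\Gamma$. Since $\widetilde B\cdot\nu=-1$, it solves \eqref{forw} with $\delta=0$, $A=\mathrm{Id}$, $B=\widetilde B$, $a_1=-2$, $b_1=1$, $a_2=b_2=0$ and the surface field $b_*x^\perp$.

We now transport these solutions. Let $\kappa:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Let $\Psi$ be the map that preserves $|x|$ and sends $\theta$ to $\theta+\kappa(|x|)(\Theta(\theta)-\theta)$. It is a $C^{1,1}$ diffeomorphism of $\overline G$. Its Jacobian $\mathcal J$ is positive and Lipschitz, and equals $\Theta'$ on $\Gamma$. Let $\Psi'$ be its Jacobian matrix and set
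\begin{gather*}
z_j=\mathcal J\,(Z_j\circ\Psi),\qquad A=(\Psi')^{-1}(\Psi')^{-\top},\\
B=(\Psi')^{-1}(\widetilde B\circ\Psi)-A\nabla\log\mathcal J .
\end{gather*}
Then $A$ is Lipschitz and uniformly elliptic, and $B$ is bounded. Change variables in \eqref{weak} and use $b\,\Theta'=b_*$. This shows that $z_j$ solves \eqref{forw} with these $A$ and $B$, the same $a_1,b_1,a_2,b_2$, and the given field $B_\Gamma$.

For this solution, $\cE(T)\ge ce^{-2jT}$ and $\cO(0,T)\le C\rho^{2j}$. If $T<\log(1/\rho)$, the ratio $\cE(T)/\cO(0,T)$ is unbounded as $j\to\infty$. But if every $\mathbf y_T$ could be driven to zero, then \eqref{dual} and the uniform boundedness principle would show that this ratio is bounded.
\end{proof}

\end{document}
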